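# The Fastest Possible Clearance of a Linear Synaptic Channel With Presynaptic Re-uptake and Nearly Complete Capture

Claude

*Autonomous unpublished manuscript*

**Abstract**—A synapse should bind a large share of the released neurotransmitters and then dispose of them quickly. We determine how far these two aims can be reconciled when the bound share approaches one. The channel is a planar cleft of width $a$ and diffusion coefficient $D$, with point release at the presynaptic membrane, reversible non-saturating receptors, and presynaptic re-uptake as the only sink. Suppose that the normalized channel impulse response (CIR) reaches $1-\epsilon$. For spatially uniform rate coefficients, the least time after which it stays below a fixed level $\theta$ is asymptotic to $4(a^2/D)\epsilon^{-2}\ln(1/\theta)$ as $\epsilon\to0$. Over all spatial layouts of receptors and transporters, we prove that it is asymptotic to
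$$c_\star\,\frac{a^2}{D}\,\frac{\ln\ln(1/\epsilon)}{\epsilon}\,\ln\frac1\theta ,$$
where $c_\star\approx5.4$ is given by an explicit integral. The lower bound needs no symmetry or boundary homogenization. It is attained by a receptor density that essentially follows the square root of the first-arrival density, combined with a transporter-free zone around the release site. In reflecting cuboids of lateral size $o(a\ln(1/\epsilon))$, no layout improves on the exponent of the uniform channel.

## I. Introduction

Neurons communicate by releasing molecules into a narrow cleft. The molecules diffuse to the opposite membrane, bind to receptors, and are eventually collected by transporters. This mechanism is a template for synthetic molecular communication, where molecules are scarce and those left over from one symbol cause inter-symbol interference (ISI). A designer therefore wants a CIR with a high peak and a short tail.

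Building on [2], Lotter, Ahmadzadeh, and Schober [1] derived the CIR of a cuboid cleft with presynaptic re-uptake and reversible postsynaptic binding. Their numerical results show a conflict. More receptors raise the peak but lengthen the tail, whereas stronger re-uptake shortens the tail but lowers the peak. They left the quantification of ISI open.

Later work has concentrated on the decay rate. In [3], the model is extended to glial uptake, and the decay rate is bounded in terms of the kinetics and the geometry. The results there also suggest that uptake at the rim of the cleft can suppress the tail while retaining the peak. An approximation of the decay rate for a cylindrical cleft is given in [4]. Both papers assume uniform membranes, and neither bounds the tail for a prescribed peak. Spatial placement has been studied numerically for enzymes [5] and for transporters and receptors [6], [7], and receptor clusters aligned with release sites have been observed [8]. We know of no earlier bound relating peak and tail that holds for all placements.

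This paper gives such a bound for peaks close to one, together with a layout that attains it, including the leading constant. It also finds the corresponding limit for the uniform channel of [1]. The two limits differ by a factor of order $1/(\epsilon\ln\ln(1/\epsilon))$. In this regime, spatial structure therefore achieves what no tuning of the three rate constants of [1] can.

Several ingredients are classical. They include the factorization of one-dimensional passage times into exponentials [9], square-root allocation by the Cauchy–Schwarz inequality [10], last-exit decompositions [11], and the monotonicity of the Hellinger affinity. The sharp constant also relies on the analyticity theorem of Liskevich and Perelmuter [12].

Section II describes the model, Section III states and interprets the results, and Section IV concludes. All proofs are in the Appendix.

## II. System Model

### A. Geometry and Assumptions

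Lengths are measured in units of $a$ and times in units of $a^2/D$. The cleft is $\Omega=[0,1]\times\mathbb R^2$, with points $z=(x,y)$, where $y\in\mathbb R^2$ is the lateral position. The presynaptic membrane is $x=0$, and the postsynaptic membrane is $x=1$. We assume the following.

- **A1)** Molecules are released at time $0$ from the point $o=(0,0)$ of the presynaptic membrane.
- **A2)** Molecules move independently, and neither receptors nor transporters saturate.
- **A3)** Presynaptic re-uptake is the only removal mechanism.

A cuboid with reflective side faces, as in [1], is a special case, since it unfolds by reflection into $\Omega$ with periodic coefficients. We do not assume uniform receptors or boundary homogenization. In particular, individual receptor disks are allowed.

### B. Pre- and Postsynaptic Neurons

A *layout* is a triple of bounded nonnegative Borel functions $\kappa_r,\kappa_a,\kappa_d$ on $\mathbb R^2$ with $\inf\kappa_d>0$. They are the re-uptake, association, and dissociation coefficients, and their bounds may depend on the layout. We call $K=\kappa_a/\kappa_d$ the *affinity*. The concentration $u$ of free molecules and the surface density $b$ of bound molecules satisfy
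$$\partial_tu=\Delta u\quad\text{in }\Omega,\tag{1}$$
$$\partial_xu=\kappa_r(y)u\quad\text{at }x=0,\tag{2}$$
$$-\partial_xu=\partial_tb=\kappa_a(y)u-\kappa_d(y)b\quad\text{at }x=1,\tag{3}$$
with $u=\delta_o$ and $b=0$ at $t=0$.

### C. Channel Impulse Response and Clearance Time

The CIR and the *clearance time* at level $\theta\in(0,1)$ are
$$h(t)=\int b(y,t)\,dy,\qquad T_\theta=\sup\{t:h(t)\ge\theta\}.\tag{4}$$
After time $T_\theta$, a release contributes less than $\theta$ to the received signal.

## III. Limits on the Clearance Time

### A. Uniform Layouts

For constant coefficients, the tail of $h$ decays at the rate $\lambda_1=\alpha_1^2$ of the first-term approximation in [1].

**Proposition 1.** *Let $\kappa_r,\kappa_a,\kappa_d$ be positive constants, and let $h_{\max}=\max_t h(t)$. Then, for $\theta<h_{\max}$,*
$$\frac1{\lambda_1}\ge\frac{4h_{\max}}{(1-h_{\max})^2},\qquad T_\theta\ge\frac1{\lambda_1}\ln\frac{h_{\max}}\theta .\tag{5}$$
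*For fixed $\theta$ and $\epsilon\to0$, the infimum of $T_\theta$ over constant layouts whose CIR reaches $1-\epsilon$ is $(4+o(1))\epsilon^{-2}\ln(1/\theta)$.*

*Proof:* See Appendix B.

### B. Arbitrary Layouts

Without re-uptake, the point at which a molecule first meets the postsynaptic membrane has the density
$$w(y)=\frac1\pi\sum_{n\ge0}\frac{(-1)^n(2n+1)}{\big(|y|^2+(2n+1)^2\big)^{3/2}},\tag{6}$$
by the method of images. Define
$$W=\int_{\mathbb R^2}\sqrt{w(y)}\,dy,\qquad \ell=\ln\frac1\epsilon,\qquad \tau_\epsilon=\frac{W^2}{2\pi}\,\frac{\ln\ell}{\epsilon}.\tag{7}$$
Quadrature gives $W\approx5.8$ and $c_\star=W^2/(2\pi)\approx5.4$. These numerical values are not used in the proofs.

The main result consists of the following converse and a matching construction.

**Proposition 2.** *Fix $\theta\in(0,1)$. As $\epsilon\to0$, uniformly over all layouts whose CIR reaches $1-\epsilon$,*
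$$T_\theta\ge(1-o(1))\,\tau_\epsilon\ln(1/\theta).\tag{8}$$

*Proof:* See Appendices C and D.

**Proposition 3.** *In the cuboid $[0,1]\times[-4\ell,4\ell]^2$ with reflective side faces, let*
$$\kappa_d=1,\qquad \kappa_a(y)=\frac W\epsilon\Big(\sqrt{w(y)}+\ell^{-3}\Big),\qquad \kappa_r(y)=\mathbf 1\{|y|_\infty\ge2\ell\}.\tag{9}$$
*As $\epsilon\to0$, the CIR reaches $1-(1+o(1))\epsilon$ by time $2\ell$, and $T_\theta=(1+o(1))\tau_\epsilon\ln(1/\theta)$ for each fixed $\theta\in(0,1)$. Consequently, the infimum of $T_\theta$ in Proposition 2 is asymptotic to $\tau_\epsilon\ln(1/\theta)$.*

*Proof:* See Appendix E.

The time $\tau_\epsilon$ can be read as a capacitance times a resistance. Informally, a molecule that arrives at $y$ is free for a fraction $1/K(y)$ of the time, so the peak falls short of one by $\int w/K$. Subject to $\int w/K=\epsilon$, the total affinity $\int K$ is smallest for $K\propto\sqrt w$, when it equals $W^2/\epsilon$. Strong transporters must be at a distance of order $\ell$ to avoid intercepting molecules on their first crossing. The diffusive resistance of the cleft over that distance is about $\ln\ell/(2\pi)$.

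Proposition 2 shows that slow receptors, fine-scale patterns, distant receptor clusters, and lateral escape cannot improve on this product. Layout (9) is also of optimal order in latency, since no CIR reaches $1-\epsilon$ before time $4\ell/\pi^2$; see (14).

### C. Lateral Size of the Synapse

The cuboid in Proposition 3 grows logarithmically with $1/\epsilon$. Growth of this order is necessary.

**Proposition 4.** *Fix $\theta\in(0,1)$. There is an absolute constant $C$ such that the following holds for all small $\epsilon$. In a cuboid with reflective side faces and lateral sides at most $\Lambda$, where $2\le\Lambda\le\ell/3$, every layout whose CIR reaches $1-\epsilon$ satisfies*
$$T_\theta\ge\tfrac12(1-\theta)\,e^{-C\Lambda}\,\epsilon^{-2}.$$

*Proof:* See Appendix F.

## IV. Conclusions

Under A1–A3 and for peaks $1-\epsilon$ close to one, the best clearance time of the uniform channel is of order $\epsilon^{-2}$. Placing receptors and transporters suitably reduces it to order $\epsilon^{-1}\ln\ln(1/\epsilon)$, and no further. The optimal constant is determined by the first-arrival density alone.

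Propositions 2–4 are asymptotic, and we give no convergence rate. They describe the high-capture end of the design space. The default parameters of [1], whose peak is at most about one percent, lie far from it, although (5) applies there too. Saturation, enzymes, and glial uptake are not covered.

## Appendix

### A. Particle Description

A molecule has a *free clock*, which stops while it is bound. In free time, it performs reflected Brownian motion $(X,Y)$ in $\Omega$ with generator $\Delta$. Along this path, binding events and *uptake marks* occur with intensities $\kappa_a(Y)$ and $\kappa_r(Y)$ per unit of local time at $x=1$ and $x=0$, respectively. Here local time is the occupation density of $X$. A binding event halts the molecule for an exponential time of rate $\kappa_d(Y)$.

The molecule is removed at the time $\zeta$ of its first mark, but we let its path continue. This defines a Markov process $Z_t$ on the disjoint union $E$ of $\Omega$ (free states) and a copy of $\mathbb R^2$ (bound states), and
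$$h(t)=\mathbb P(Z_t\text{ is bound},\ \zeta>t).$$
The law of $Z$ does not involve $\kappa_r$, and the law of the free path does not involve the layout at all. Times are real times unless they are called free. The starting point is $o$ unless indicated.

By detailed balance, the semigroup $P_t$ of $Z$ is symmetric with respect to the measure $m$ that equals $dx\,dy$ on free states and $K(y)\,dy$ on bound states. Its Dirichlet form (see [14] for the general theory) is
$$\mathcal E(f)=\int_\Omega|\nabla f|^2+\int\kappa_a(y)\big(f(1,y)-f_b(y)\big)^2dy,\tag{10}$$
where $f_b$ denotes the values of $f$ on bound states.

For bounded $f$, the function $P_tf$ solves the heat equation in $\{x<1\}$ and extends evenly across $x=0$. If $f$ is the indicator of an $m$-null set, then $P_tf$ vanishes almost everywhere by symmetry, and hence at $o$ by continuity. Thus $\delta_oP_t$ has an $m$-density.

We write $c,C$ for positive constants independent of $\epsilon$ and of the layout, and $B(y,r)$ for a lateral disk. The function $w$ decays exponentially. Moreover, $w(y'-y)$ is the value at $(0,y)$ of a positive harmonic function on $(-1,1)\times\mathbb R^2$. Therefore
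$$|\nabla w|\le Cw,\qquad w(\cdot-y)\ge c\,w\quad\text{for }|y|\le1.\tag{11}$$

### B. Proof of Proposition 1

Integrate (1)–(3) over $y$ and take the Laplace transform. With $q=\sqrt p$, this gives $\bar h(p)=\kappa_a/F(p)$, where
$$F(p)=(p+\kappa_d)(q\sinh q+\kappa_r\cosh q)+\kappa_ap\Big(\cosh q+\kappa_r\frac{\sinh q}{q}\Big).$$
The function $F$ is entire of order $1/2$. Its zeros $-\lambda_n$ are the eigenvalues of the self-adjoint one-dimensional problem, so they are negative. Put $I=K/\kappa_r$. Hadamard's factorization gives $\bar h(p)=I\prod_n(1+p/\lambda_n)^{-1}$, and hence
$$h(t)=I\lambda_1e^{-\lambda_1t}\,\mathbb E\big[e^{\lambda_1\xi};\ \xi\le t\big],\tag{12}$$
where $\xi$ is a sum of independent exponentials with rates $\lambda_2,\lambda_3,\dots$. It follows that $h_{\max}\le I\lambda_1$ and that $e^{\lambda_1t}h(t)$ is nondecreasing. The latter proves the second inequality in (5).

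Take the test function $1+\kappa_rx$, with bound value $1+\kappa_r$. Its energy, including the re-uptake term, is $\kappa_r(1+\kappa_r)$. Its squared norm is at least $K(1+\kappa_r)^2+1+\kappa_r$. Rayleigh's principle yields
$$1/\lambda_1\ge I+K+1/\kappa_r\ge I+2\sqrt I.\tag{13}$$
Together with $h_{\max}\le I\lambda_1$, this gives $\sqrt I\ge2h_{\max}/(1-h_{\max})$. Substitution into (13) proves the first inequality in (5). If $\kappa_r=0$, the same factorization has a factor $1/p$, so $h$ is nondecreasing and never clears.

For sharpness, take $\kappa_d=1$ and $\kappa_r=1/K=\epsilon/2$, so that $I=4/\epsilon^2$. Then
$$\sum_n1/\lambda_n=F'(0)/F(0)=I+4/\epsilon+3/2 .$$
By (13), $\mathbb E\xi\le3/2$ and $I\lambda_1=1-\epsilon+O(\epsilon^2)$. Since $\mathbb E\xi^2\le2(\mathbb E\xi)^2$, equation (12) and Markov's inequality give $h(\epsilon^{-3/4})\ge1-(1+o(1))\epsilon$. Also $\mathbb Ee^{\lambda_1\xi}\le(1-\lambda_1\mathbb E\xi)^{-1}$, so $h(t)\le(1+o(1))e^{-\lambda_1t}$ for all $t$. Replacing $\epsilon$ by $\epsilon/(1+\delta)$, with $\delta>0$ arbitrarily small, completes the proof. ∎

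### C. Four Lemmas

Consider a sequence $\epsilon\to0$, with layouts and times $t_*$ such that $h(t_*)\ge1-\epsilon$. We write w.h.p. for "with probability tending to one". The hypothesis implies
$$\mathbb P(\zeta\le t_*)\le\epsilon,\qquad \mathbb P(Z_{t_*}\text{ is free})\le\epsilon .$$
Let $\sigma_a$ be the time of first arrival at $x=1$. The martingale $e^{\pi^2t/4}\cos(\pi X_t/2)$, stopped at $\sigma_a$, shows that $\mathbb P(\sigma_a>t)\ge e^{-\pi^2t/4}$. Hence
$$t_*\ge4\ell/\pi^2.\tag{14}$$
Put $L=\ell/\ln\ell$ and $Y_*=Y_{t_*}$. Let $t_*+\Theta$ be the first time after $t_*$ at which $|Y-Y_*|=L$.

The first lemma shows that re-uptake is negligible near the place where the molecule is bound.

**Lemma 1.** *W.h.p., $\zeta>t_*+\Theta$.*

*Proof:* Call a mark *final* if no further mark occurs before the next visit to $x=1$. Let $p_0(y)$ be the probability of reaching $x=1$ from $(0,y)$ without a mark. By the strong Markov property at each mark, expected numbers of final marks are computed with the intensity measure $\mu(dy)=\kappa_r(y)p_0(y)\,dy$.

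Before $\sigma_a$ there is at most one final mark, and real and free time agree. The heat kernel on $[0,1]$, reflected at $0$ and absorbed at $1$, is at least $e^{-\pi^2r/4}$ at $(0,0)$ and time $r$. Thus, for $t\ge1$,
$$\mathbb P_{(0,y)}(\zeta\le t)\ge\int_{t/2}^t\!\int \frac{e^{-\pi^2r/4-|y'-y|^2/(4r)}}{4\pi r}\,\mu(dy')\,dr\ge e^{-Ct}\mu\big(B(y,5t)\big).\tag{15}$$

Let $H=\{y:\mu(B(y,3L))\ge\sqrt\epsilon\}$. Let $\sigma$ be the first time at which $X=0$ and $\operatorname{dist}(Y,H)\le2L$. Applying (15) at $\sigma$ with $t=L$ gives
$$\mathbb P(\sigma\le t_*-L)\le e^{CL}\sqrt\epsilon\to0 .$$
In particular, $\operatorname{dist}(0,H)>2L$ for small $\epsilon$.

To reach $H$, the path must first come within distance $L$ of $H$ and then move laterally by $L$. W.h.p., it visits $x=0$ before completing this move. Hence, w.h.p., $Y_{t_*-L}\notin H$. In the remaining time $L$, the lateral displacement is less than $L$ w.h.p. So, w.h.p., the molecule is bound and unmarked at $t_*$, and $\mu(B(Y_*,2L))<\sqrt\epsilon$.

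Condition on this event. The free path restarts from $(1,Y_*)$, and its transition density from $x=1$ to $x=0$ is bounded. The expected number of final marks over $B(Y_*,2L)$ in the next $L^3$ units of free time is therefore at most $CL^3\sqrt\epsilon\to0$. Within this free time, w.h.p., the path leaves $B(Y_*,L)$ and then visits $x=1$ before leaving $B(Y_*,2L)$. In that case, any mark before $t_*+\Theta$ would produce one of the final marks just counted. ∎

The second lemma shows that any set of states that holds the molecule has large mass.

**Lemma 2.** *Uniformly over Borel sets $A\subset E$,*
$$\sqrt{\epsilon\,m(A)}\ \ge\int\sqrt{w(y)}\;\mathbb P_{(1,y)}(Z_{t_*/2}\in A)\,dy-o(1).$$

*Proof:* We may assume $m(A)\le W^2/\epsilon$. Put $s=t_*/2$ and $p=1+1/\ell$.

We use the following theorem [12], [13, Theorem 1]: a symmetric Markov semigroup extends to an analytic contraction semigroup on $L^p$, $1<p<\infty$, in the sector $|\arg t|<\arccos|1-2/p|$. Cauchy's estimate and (14) then give
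$$\|\partial_sP_s\|_{p\to p}\le\frac{p}{2s\sqrt{p-1}}\le\frac{C}{\sqrt\ell}.$$

Let $\nu$ be a fixed finite initial measure on $\Omega$. Let $\tilde\nu$ be the corresponding distribution of $Z_{\sigma_a}$, and let $g$ be the occupation density before $\sigma_a$. The function $g$ does not depend on the layout. It lies in $L^1\cap L^2$, since $\sigma_a$ has bounded mean and the absorbed heat kernel has $L^2$ norm at most $Ct^{-3/4}e^{-t}$.

For $\varphi\in C_c(E)$ and $s'>s$,
$$\int_s^{s'}\big[\varphi(Z_t)-\varphi(Z_{\sigma_a+t})\big]dt=\int_0^{\sigma_a}\big[\varphi(Z_{s+r})-\varphi(Z_{s'+r})\big]dr .$$
Take expectations, use the Markov property, divide by $s'-s$, and let $s'\downarrow s$. The result is
$$\nu P_s-\tilde\nu P_s=-(\partial_sP_sg)\,m.\tag{16}$$
By Hölder's inequality, the total variation of (16) on $A$ is at most $m(A)^{1/(\ell+1)}\,C\ell^{-1/2}\|g\|_p=o(1)$.

Apply this to $\nu=\delta_o$, for which $\tilde\nu=w\,dy$ on $x=1$. Call the resulting $m$-densities at time $s$ $u$ and $\tilde u$. Apply it also to Lebesgue measure on $\Omega_n=[0,1]\times B(0,n)$, and call the densities $v$ and $\tilde v$. In this case $\tilde\nu=w_n\,dy$, and $w_n\uparrow1$ as $n\to\infty$ by translation invariance.

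By symmetry, $v=P_s\mathbf 1_{\Omega_n}$. Hence $\int uv\,dm=\mathbb P(Z_{t_*}\in\Omega_n)\le\epsilon$. For fixed $n$, Cauchy–Schwarz gives
$$\sqrt{\epsilon\,m(A)}\ge\int_A\sqrt{uv}\,dm=\int_A\sqrt{\tilde u\tilde v}\,dm+o(1),$$
where we used $|\sqrt{uv}-\sqrt{\tilde u\tilde v}|\le\sqrt{|u-\tilde u|v}+\sqrt{\tilde u|v-\tilde v|}$.

Finally, $2\sqrt{ww_n}\le\lambda w+w_n/\lambda$ for every rational $\lambda>0$. Evolving this inequality by $P_s$ and minimizing over $\lambda$ shows that $(\sqrt{ww_n}\,dy)P_s$ has density at most $\sqrt{\tilde u\tilde v}$. Since $\int\sqrt w\,(1-\sqrt{w_n})\to0$, the lemma follows. ∎

In contrast, the states from which escape is fast have small mass.

**Lemma 3.** *Fix $R,s,\delta>0$. Let $\psi(z)=\mathbb P_z(|Y_t|<L/2\text{ for all }t\le s\tau_\epsilon)$, and let*
$$A=\{z\in E:\ |y|\le R,\ \psi(z)<e^{-s(1+\delta)}\}.$$
*Then $\epsilon\,m(A)\le W^2/(1+\delta)+o(1)$.*

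*Proof:* Assume $m(A)>0$. Define $\phi$, on free and bound states alike, to be $1$ for $|y|\le R$, $0$ for $|y|\ge L/2$, and affine in $\ln|y|$ in between. By (10),
$$\mathcal E(\phi)=\frac{2\pi}{\ln(L/2R)},\qquad \tau_\epsilon\mathcal E(\phi)=(1+o(1))\frac{W^2}\epsilon .$$
Kill the process at $|Y|=L/2$, and speed it up outside $A$ by a factor $1/\gamma>1$. Its semigroup $P^\gamma_t$ is symmetric for $m_\gamma=(\mathbf 1_A+\gamma\mathbf 1_{A^c})m$, and the energy of $\phi$ is unchanged. Speeding up shortens the exit time, so $P^\gamma_{s\tau_\epsilon}\phi\le\psi$.

The spectral theorem, Jensen's inequality, and $\|\phi\|^2_{L^2(m_\gamma)}\ge m(A)$ give
$$\int\phi\psi\,dm_\gamma\ge\langle\phi,P^\gamma_{s\tau_\epsilon}\phi\rangle_{m_\gamma}\ge m(A)\exp\Big(-\frac{s\tau_\epsilon\mathcal E(\phi)}{m(A)}\Big).$$
As $\gamma\to0$, the left side tends to $\int_A\psi\,dm\le m(A)e^{-s(1+\delta)}$. Thus $m(A)\le\tau_\epsilon\mathcal E(\phi)/(1+\delta)$. ∎

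The last lemma uses the recurrence of planar motion. Let $\mathbb P_w$ denote a start at the free state $(1,y)$, with $y$ drawn from $w$. For $\Gamma\subset E$, let
$$F(R,\Gamma)=\{|Y_t|<R\text{ for all }t\le t_*/2,\ \ Z_{t_*/2}\in\Gamma\}.$$
A *trial* waits for a visit to $\{0\}\times\overline{B(0,1)}$, then for the next arrival at $x=1$, and then runs until $|Y|\ge R$. It *succeeds* if the path from that arrival onward satisfies $F(R,\Gamma)$.

**Lemma 4.** *Fix $R,R_0,\delta>0$, and suppose $\mathbb P_w(F(R,\Gamma))\ge\delta$. From any state with $|y|\le R_0$, the probability that two trials succeed before $|Y|=R'$ tends to one as $R'\to\infty$. The convergence is uniform in the state, the layout, $t_*$, and $\Gamma$.*

*Proof:* By (11), each trial succeeds with conditional probability at least $c\delta$. The number of trials completed before $|Y|=R'$ depends only on the free path. It tends to infinity in probability, uniformly over compact sets of starting points, because reflected Brownian motion in $\Omega$ is recurrent. ∎

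### D. Proof of Proposition 2

Since $T_\theta\ge t_*$ for small $\epsilon$, we may assume $t_*\le\epsilon^{-2}$. We show that, for every fixed $s>0$,
$$\liminf\ \mathbb P(\Theta>s\tau_\epsilon)\ge e^{-s}.\tag{17}$$

This suffices. The expected free time during $[t_*,t_*+\Theta]$ is $L^2/4=o(\tau_\epsilon)$. By Lemma 1 and (17), the average of $h$ over $[t_*+s'\tau_\epsilon,\,t_*+s\tau_\epsilon]$ is then at least $e^{-s}-o(1)$ for $0<s'<s$. Taking $s<\ln(1/\theta)$ gives $T_\theta\ge s'\tau_\epsilon$ for small $\epsilon$. As the sequence of layouts is arbitrary, (8) follows.

After passing to a subsequence, one of the following two cases holds.

**Case 1: $\liminf\mathbb P_w(F(R,E))>0$ for some $R$.**

Two successful trials take time at least $t_*$. By Lemma 4, for every $R_0$,
$$\lim_{R'\to\infty}\ \limsup_{\epsilon\to0}\ \sup_{z:\,|y|\le R_0}\mathbb P_z\Big(\max_{t\le t_*}|Y_t|\ge R'\Big)=0.\tag{18}$$

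Fix $\delta>0$, and put $3\delta_1=W-W/\sqrt{1+\delta}$. Choose $R_0$ with $\int_{|y|>R_0}\sqrt w\le\delta_1$. Then choose a radius $R$ for which the probability in (18) is eventually at most $\delta_1/W$. Take $A$ from Lemma 3, and set $\Gamma=\{|y|\le R\}\setminus A$. Lemmas 2 and 3 give
$$\int\sqrt w\;\mathbb P_{(1,y)}(Z_{t_*/2}\notin A)\,dy\ge3\delta_1-o(1).$$
Consequently,
$$\int_{|y|\le R_0}\sqrt w\;\mathbb P_{(1,y)}\big(F(R,\Gamma)\big)\,dy\ge\delta_1-o(1).$$
Since $w$ is bounded below on $B(0,R_0)$, we obtain $\liminf\mathbb P_w(F(R,\Gamma))>0$.

By (18), $Y_*$ is tight. Apply Lemma 4 from time $t_*$ with $R'=L/2$. W.h.p., a trial succeeds before $|Y|=L/2$. At that stopping time the molecule is in $\Gamma$, so it stays over $B(0,L/2)$ for a further time $s\tau_\epsilon$ with probability at least $e^{-s(1+\delta)}$. W.h.p., $B(0,L/2)\subset B(Y_*,L)$. Letting $\delta\to0$ proves (17).

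**Case 2: $\mathbb P_w(F(R,E))\to0$ for every $R$.**

By (14), $\sigma_a+t_*/2\le t_*-1$ w.h.p. Hence $\mathcal R=\max_{t\le t_*-1}|Y_t|$ tends to infinity in probability. We show that $\mathbb P(\Theta>s\tau_\epsilon)\to1$. The molecule revisits its earlier path only at rate $O(\epsilon)$, but it must revisit that path many times before it can escape.

*Step 1: Revisits are slow.* For $k\ge2$, tile the layer $2^{-k}\le x\le2^{1-k}$, and its mirror image about $x=1/2$, by closed cubes of side $2^{-k}$. Let $V$ be the union of the cubes visited by time $t_*-1$.

For a cube $Q$ of side $r$, put $f(t,z)=P_t\mathbf 1_Q(z)$. Its mean $\bar f(t)$ over $Q$ is nonincreasing, by the spectral theorem. The parabolic Harnack inequality gives $\sup_Qf(t,\cdot)\le C\inf_Qf(t+r^2,\cdot)$ for $t\ge r^2$, with $C$ independent of $Q$. Thus, for $z\in Q$ and $1\le t\le t'$,
$$f(t',z)\le C\bar f(t'+r^2)\le C\bar f(t-r^2)\le C^2f(t,z).$$
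Apply this at the first visit to $Q$, on the event that this visit occurs by $t_*-1$, and sum over $Q$. For all $t\ge t_*$, we get
$$\mathbb P(Z_t\in V)\le C\,\mathbb P(Z_{t_*}\in V)\le C\epsilon.\tag{19}$$

Let $\mathcal T$ be the time spent in $V$ during $[t_*,t_*+\Theta]$. For any $M>0$, (19) and Markov's inequality give
$$\mathbb P(\Theta\le s\tau_\epsilon)\le\mathbb P(\mathcal T\le M\ln\ell)+Cs/M .$$
It remains to prove that $\mathcal T/\ln\ell\to\infty$ in probability.

*Step 2: Paths leave trails.* For $d\ge1$ and $0<\eta\le1/4$, a *$(d,\eta)$-trail at $y_0$* is a set $J\subset[0,1]\times B(y_0,d)$ whose volume satisfies
$$|J|\ge c\eta^2d,\qquad \big|J\cap([0,1]\times B(y,r))\big|\le C\eta^2r\quad\text{for all }y,r.\tag{20}$$
Start a free path anywhere above $y_0$, and stop it at lateral distance $d$. We claim that the visited cubes contain such a trail, except with probability $Ce^{-cd/\eta}$.

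Consider the first passages at lateral distances $6j\eta$, for $1\le j\le\lfloor d/(6\eta)\rfloor-1$. After each one, with conditional probability at least $c$, the path gets to distance at least $\eta$ from both membranes before moving laterally by $\eta$. It is then in a cube of side at least $\eta/2$. Select a subcube of side $\eta/2$ containing its position.

This subcube lies at lateral distances between $(6j-2)\eta$ and $(6j+2)\eta$ from $y_0$. The union of the selected subcubes therefore satisfies the second condition in (20). A Chernoff bound gives the first, which proves the claim.

*Step 3: There is a trail near $Y_*$.* Put $\rho=\ell^{9/10}$. The displacement $Y_*-Y_{t_*-1}$ is tight.

Suppose $\mathcal R\le8\rho$. Let $d$ be the power of two in $(\mathcal R/2,\mathcal R]$, and take $\eta=1/4$ and $y_0=0$. Since $d\to\infty$ in probability, a union bound over large powers of two shows that, w.h.p., $V$ contains a $(d,\eta)$-trail at $0$.

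Suppose instead $\mathcal R>8\rho$. Take $d=\rho$ and $\eta=\ell^{-1/5}$. W.h.p., the conclusion of Step 2 holds from every integer free time $n\le\epsilon^{-2}$, and $Y$ oscillates by at most $\rho$ on each free-time interval $[n,n+1]$. Indeed, the failure probability is at most
$$C\epsilon^{-2}\big(e^{-c\ell^{11/10}}+e^{-c\ell^{9/5}}\big)\to0 .$$
Before $t_*-1$, the path was at distance more than $4\rho$ from $Y_{t_*-1}$. At some earlier integer free time, its position $y_0$ was therefore at a distance between $2\rho$ and $4\rho$ from $Y_{t_*-1}$. The trail begun there is completed before $t_*-1$.

In both situations, w.h.p., $V$ contains a $(d,\eta)$-trail $J$ at some $y_0$, determined by time $t_*$, with
$$|Y_*-y_0|\le5d,\qquad \ln(1/\eta)\le d\le8\rho .$$
Moreover, $\eta^2d\to\infty$ in probability.

*Step 4: The trail is revisited often.* Condition on the past at $t_*$. Let $G$ be the Green function of the free path stopped at $|Y-y_0|=10d$. It is the time integral of the Neumann heat kernel of $[0,1]$ times the Dirichlet heat kernel of a disk.

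The times in $[d^2,2d^2]$ give $G(z,z')\ge c$ when both points lie over $\overline{B(y_0,5d)}$. The Neumann kernel is at most $C+Ct^{-1/2}e^{-|x-x'|^2/(4t)}$, so
$$G(z,z')\le C\ln\frac{20d}{|y-y'|}+\frac{C}{|z-z'|}.$$
By (20),
$$\sup_z\int_JG(z,z')\,dz'\le C\eta^2\big(d+\ln(d/\eta)\big)\le C\eta^2d .$$

Consider a passage from $|Y-y_0|\le5d$ to $|Y-y_0|=10d$. The time it spends in $J$ has mean at least $c\eta^2d$. By Kac's moment formula, its second moment is at most $C(\eta^2d)^2$. By the Paley–Zygmund inequality, this time exceeds $c\eta^2d$ with probability at least $c$.

After each passage, the probability of reaching radius $L/2$ before returning to radius $5d$ is $\ln2/\ln(L/(10d))\le C/\ln\ell$. For fixed $\delta>0$, with probability at least $1-C\delta-o(1)$, there are thus at least $\delta\ln\ell$ passages before radius $L/2$ is reached. They precede $t_*+\Theta$, because $B(y_0,L/2)\subset B(Y_*,L)$.

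A Chernoff bound now gives $\mathcal T\ge c\delta\eta^2d\ln\ell$ with probability at least $1-C\delta-o(1)$. Since $\delta$ is arbitrary, $\mathcal T/\ln\ell\to\infty$ in probability. This proves (17). ∎

### E. Proof of Proposition 3

Write $S=[-4\ell,4\ell]^2$. Here $K=\kappa_a$. By (11), the unfolded function $1/K$ and its Lipschitz constant are both at most $C\epsilon\ell^3$.

*The peak.* Dynkin's formula for $Z$ applies to functions $f$ that are smooth on $\Omega$ and satisfy $\partial_xf=0$ at $x=0$ and $\partial_xf=K(f_b-f)$ at $x=1$. The generator $\mathcal G$ acts as $\Delta f$ on free states and as $f(1,y)-f_b(y)$ on bound states.

First take $f=e^{\pm y_i}\cos x$ and $f_b=e^{\pm y_i}(\cos1-K^{-1}\sin1)$, for $i=1,2$. For small $\epsilon$, we have $f\ge e^{\pm y_i}/2$ and $\mathcal Gf\le C\epsilon\ell^3f$ on $E$. The maximal inequality for nonnegative supermartingales gives
$$\mathbb P(\zeta\le2\ell)\le\mathbb P\Big(\max_{t\le2\ell}|Y_t|_\infty\ge2\ell\Big)\le C\epsilon^2 .$$

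Next take $f=(1-x^2)/2$ and $f_b=-1/K$. Define
$$\Phi(t)=\mathbb Ef(Z_t),\qquad U(t)=\mathbb P(Z_t\text{ free}),\qquad \beta(t)=\mathbb E[1/K(Y_t);\,Z_t\text{ bound}].$$
From any starting state,
$$\Phi'=\beta-U,\qquad-\beta\le\Phi\le U/2.\tag{21}$$

From a free state on $x=1$, we have $\Phi(0)=0$, and (21) gives $\int_0^{2\ell}U\le C\epsilon\ell^4$. This bounds the expected free time during $[\sigma_a,\sigma_a+2\ell]$. By Doob's inequality, the maximal lateral displacement during that interval has mean at most $C\sqrt\epsilon\,\ell^2$. For the start at $o$ and all $t\le2\ell$, it follows that
$$\beta(t)\le\int\frac wK+C\epsilon^{3/2}\ell^5\le\epsilon+C\epsilon\ell^3\int_{S^c}w+o(\epsilon)=:\bar\beta,$$
and $\bar\beta=(1+o(1))\epsilon$.

By (21), $\Phi'\le\bar\beta-2\Phi$, so $\Phi(\ell)\le(\epsilon^2+\bar\beta)/2$. Hence
$$\int_\ell^{2\ell}U\le\ell\bar\beta+\Phi(\ell)-\Phi(2\ell)\le(1+o(1))\epsilon\ell .$$
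At some $t_*\in[\ell,2\ell]$, therefore, $h(t_*)\ge1-U(t_*)-C\epsilon^2\ge1-(1+o(1))\epsilon$.

*The lifetime.* Let $k_t(y)$ be the transition density, in free time, from $o$ to $(1,y)$ in the cuboid with re-uptake. The Neumann kernel of $[0,1]$ between the endpoints is at most $\min(1,Ct)$. The method of images in $S$ gives
$$k_t(y)\le\min(1,Ct)\Big(\frac1{4\pi t}+\frac C{\ell^2}\Big).$$

From any point, the molecule is taken up within free time $\ell^2$ with probability at least $c$. Indeed, by scaling, $Y$ stays in the transporter zone throughout $[\ell^2/2,\ell^2]$ with probability at least $c$. Thus the expected free lifetime is $O(\ell^2)$, and $k_t\le C\ell^{-2}e^{-ct/\ell^2}$ for $t\ge\ell^2$. Consequently, $\int_0^\infty k_t(y)\,dt\le\ln\ell/(2\pi)+C$.

The expected time spent bound is $\int_SK(y)\int_0^\infty k_t(y)\,dt\,dy$, and $\int_SK\le(1+o(1))W^2/\epsilon$. Hence
$$\int_0^\infty\mathbb P(\zeta>s\tau_\epsilon)\,ds=\frac{\mathbb E\zeta}{\tau_\epsilon}\le1+o(1).\tag{22}$$

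Lemma 1 and (17), applied with $(1+o(1))\epsilon$ in place of $\epsilon$, give $\liminf\mathbb P(\zeta>s\tau_\epsilon)\ge e^{-s}$ for all $s>0$. Together with (22), this forces convergence to $e^{-s}$ in $L^1(ds)$, and then pointwise by monotonicity. Since $h(t)\le\mathbb P(\zeta>t)$, we get $T_\theta\le(1+o(1))\tau_\epsilon\ln(1/\theta)$. Proposition 2 gives the reverse inequality.

To reach $1-\epsilon$ itself, use (9) with $\epsilon/(1+\delta)$ in place of $\epsilon$, where $\delta>0$ is arbitrarily small. ∎

### F. Proof of Proposition 4

After finitely many reflections, we may assume that both sides of the cross-section $S$ lie in $[1,\Lambda]$. Let $h(t_*)\ge1-\epsilon$. By (14), $\Lambda\le t_*$, so (15) gives $\mu(S)\le e^{C\Lambda}\epsilon$.

Let $u_t$ be the $m$-density of $Z_t$ in the cuboid. By reflection, it is a nonnegative solution of the heat equation on $(-1,1)\times\mathbb R^2$. The Harnack inequality gives
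$$u_{t_*-1}(o)\le C\,\mathbb P(Z_{t_*}\text{ free})\le C\epsilon .$$
By symmetry, $u_{2t}(o)=\|u_t\|_{L^2(m)}^2$, which is nonincreasing in $t$. For $t\ge t_*$, Cauchy–Schwarz and a Harnack chain of $O(\Lambda)$ steps yield, respectively,
$$\mathbb P(Z_t\text{ free})\le C\Lambda\sqrt\epsilon,\qquad u_t(0,y)\le e^{C\Lambda}u_{t+\Lambda}(o)\le Ce^{C\Lambda}\epsilon .$$
After enlarging $C$, final marks thus occur at an expected rate of at most $e^{C\Lambda}\epsilon^2$ after $t_*$.

If $Z_{t_*+t}$ is bound, the last mark before that time, if there is one, is final. Therefore
$$h(t_*+t)\ge1-C\Lambda\sqrt\epsilon-\epsilon-e^{C\Lambda}\epsilon^2t .$$
Since $\Lambda\sqrt\epsilon\to0$, the claim follows. ∎
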